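\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\N}{{\bf N}}
\newcommand{\Sig}{{\bf \Sigma}}
\newcommand{\hh}{{\mathsf H}}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Exact Convergence Rates of Natural Policy Gradient for Indefinite Least Squares Stationary Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study natural gradient descent for the linear-quadratic-regulator (LQR) with indefinite weights, assuming only that the cost is bounded below. An optimal stabilizing gain may then fail to exist or to be unique. We show global convergence and determine the worst-case rate for every such problem. The rate is linear if an integer $p$, read off from the Jordan form of the optimal closed loop, is zero. Otherwise the worst-case error after $j$ steps is exactly of order $j^{-1/(2p)}$. In the same setting, gradient descent can fail for every choice of stepsizes.
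\end{abstract}

\section{Introduction}
The LQR problem goes back to Kalman~\cite{kalman}, and its theory for weights of arbitrary sign to Willems~\cite{willems}. In discrete time, the optimal cost is described by the maximal solution $X_*$ of an algebraic Riccati equation~\cite{lancaster}. When the weights are not positive definite, this solution can degenerate in two ways. In the \emph{critical} case, the optimal closed loop has eigenvalues on the unit circle, and no stabilizing gain attains the optimal cost. In the \emph{singular} case, $R+B^\top X_*B$ is not invertible, and the Riccati equation does not determine the gain~\cite{ferrante}. For Hewer's iteration~\cite{hewer}, Guo~\cite{guo} obtained rates in the critical, nonsingular case when the eigenvalues on the unit circle are semisimple; see~\cite{guolancaster} for continuous time.

A more recent line of work optimizes the feedback gain directly by first order methods; see the survey~\cite{hu}. For positive definite weights, global linear convergence was proved in~\cite{fazel,bu2019}. The result closest to ours is due to Bu and Mesbahi~\cite{bm}. They allow indefinite weights and prove linear rates for gradient and natural gradient descent, and a quadratic rate for the quasi-Newton iteration. They assume that the cost has a strict local minimizer among the stabilizing gains, which rules out both degeneracies. The analyses of LQ games~\cite{brm} and of mixed $\ca H_2/\ca H_\infty$ design~\cite{zhb} also concern stabilizing Riccati solutions. The finite-horizon indefinite theory of~\cite{grz} assumes a strongly regular Riccati solution, and the gradient dominance theorem of~\cite{wz} assumes compact sublevel sets.

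In this note we replace the hypothesis of~\cite{bm} by the weakest possible one, namely that the optimal cost is finite. We prove that natural gradient descent, with the stepsize of~\cite{bm}, remains stabilizing and converges in cost from every stabilizing gain. We then find its worst-case rate on bounded sets of initial gains, problem by problem. The rate is still linear if the problem is only critical or only singular. If it is both, the rate can drop to $j^{-1/(2p)}$. We characterize when this happens, identify $p$, and prove matching upper and lower bounds. We also show that the gradient descent theorem of~\cite{bm} has no such extension.\footnote{Liu~\cite{liu} has shown that continuous-time gradient flows can reach the stability boundary when the weights are positive definite and the initial covariance is singular. In our example the covariance is the identity.}

Notation is fixed in \S\ref{sec:notation}. In \S\ref{sec:setup} we state the problem and our assumption, and define $p$. The convergence theorems are in \S\ref{sec:conv}, examples in \S\ref{sec:ex}, and closing comments in \S\ref{sec:end}. The two longest arguments are given in the Appendix.

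\section{Notation and Preliminaries}\label{sec:notation}
We write $\bb M_{n\times m}(\bb R)$ for the real $n\times m$ matrices. The transpose, conjugate transpose, pseudoinverse, trace and spectral radius of $M$ are $M^\top$, $M^\hh$, $M^\dagger$, $\Tr(M)$ and $\rho(M)$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Symmetric matrices are ordered by $\preceq$, and $\lambda_1(M)$ is the smallest eigenvalue of a symmetric $M$. For $P\succeq0$ and a subspace $\ca V$, put
\[
\|P\|_{\ca V}=\max\{x^\top Px:\ x\in\ca V,\ \|x\|\le1\}.
\]
A matrix $M$ is \emph{Schur} if $\rho(M)<1$, and a number is \emph{unimodular} if it has modulus one. For a pair $(A,B)$, let $A_K=A-BK$ and $\ca S=\{K:\rho(A_K)<1\}$. We use the Hautus test: $(A,B)$ is stabilizable if and only if $w^\hh B\neq0$ whenever $w\ne0$, $w^\hh A=\lambda w^\hh$ and $|\lambda|\ge1$. The letter $c$ denotes positive constants that may change from line to line.

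\section{Problem Setup}\label{sec:setup}
Consider the system $x_{t+1}=Ax_t+Bu_t$, where $A\in\bb M_{n\times n}(\bb R)$, $B\in\bb M_{n\times m}(\bb R)$ and $(A,B)$ is stabilizable. The stage cost is $x^\top Qx+u^\top Ru$, with $Q$ and $R$ arbitrary symmetric matrices. For $K\in\ca S$, the policy $u_t=-Kx_t$ has total cost $x_0^\top X_Kx_0$, where the value matrix $X_K$ solves
\begin{equation}\label{eq:lyap}
X_K=A_K^\top X_KA_K+Q+K^\top RK .
\end{equation}
As in~\cite{bm}, we fix $\Sig\succ0$ and minimize $f(K)=\Tr(X_K\Sig)$ over $\ca S$.

\subsection{Basic identities for the cost function}
Let $Y_K\succeq\Sig$ solve $Y_K=A_KY_KA_K^\top+\Sig$, and set
\begin{gather*}
H_K=R+B^\top X_KB,\qquad \N_K=RK-B^\top X_KA_K,\\
\ca Q_X(x,u)=x^\top Qx+u^\top Ru+(Ax+Bu)^\top X(Ax+Bu)-x^\top Xx .
\end{gather*}
We often drop the subscript $K$ from $H_K$ and $\N_K$. A subscript $j$ refers to the iterate $K_j$.

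\begin{proposition}\label{prop:basic}
Let $K,\tilde K\in\ca S$ and $\Delta=K-\tilde K$.
\begin{enumerate}
\item The function $f$ is smooth on the open set $\ca S$, and $\nabla f(K)=2\N_KY_K$.
\item With $e=u+Kx$, we have $\ca Q_{X_K}(x,u)=e^\top H_Ke-2e^\top\N_Kx$.
\item $X_K-X_{\tilde K}=A_{\tilde K}^\top(X_K-X_{\tilde K})A_{\tilde K}+\Delta^\top\N_K+\N_K^\top\Delta-\Delta^\top H_K\Delta$.
\end{enumerate}
\end{proposition}
Parts (a) and (c) are in~\cite[Prop.~III.1]{bm}. For (b), substitute $u=e-Kx$ and use~\eqref{eq:lyap}.

\subsection{The finiteness assumption and its consequences}
The following is our only hypothesis on the weights.
\begin{assumption}\label{as}
$f_*:=\inf_{K\in\ca S}f(K)>-\infty$.
\end{assumption}
The next statement belongs to the classical theory of the dissipation inequality~\cite{willems,lancaster,ferrante}. We include a proof since we need it without controllability or nonsingularity.

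\begin{proposition}\label{prop:star}
Under Assumption~\ref{as}, there are a symmetric matrix $X_*$ and a gain $K_*$ such that $H_*:=R+B^\top X_*B\succeq0$ and:
\begin{enumerate}
\item $X_K\succeq X_*$ for all $K\in\ca S$, and $X_*$ is a limit of such matrices $X_K$. In particular, $X_*$ is unique and $f_*=\Tr(X_*\Sig)$.
\item $\ca Q_{X_*}(x,u)=(u+K_*x)^\top H_*(u+K_*x)$ for all $x,u$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let a superscript $\varepsilon>0$ refer to the weights $Q+\varepsilon I$ and $R+\varepsilon I$. Then
\[
f^\varepsilon(K)=f(K)+\varepsilon\Tr\big((I+K^\top K)Y_K\big)\ge f_*+\varepsilon\lambda_1(\Sig)\Big(\frac1{1-\rho(A_K)^2}+\|K\|_F^2\Big).
\]
So $f^\varepsilon$ has compact sublevel sets and a minimizer $K^\varepsilon\in\ca S$. Denote its matrices by $X^\varepsilon,H^\varepsilon,\N^\varepsilon$. By Proposition~\ref{prop:basic}, $\N^\varepsilon=0$, and for $K\in\ca S$ and $\Delta=K^\varepsilon-K$,
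\[
X_K^\varepsilon-X^\varepsilon=A_K^\top(X_K^\varepsilon-X^\varepsilon)A_K+\Delta^\top H^\varepsilon\Delta .
\]
Hence $\Tr(\Delta^\top H^\varepsilon\Delta Y_K)=f^\varepsilon(K)-f^\varepsilon(K^\varepsilon)\ge0$. Taking $\Delta$ small and of rank one gives $H^\varepsilon\succeq0$. Consequently $X^\varepsilon\preceq X^\varepsilon_K$ for all $K\in\ca S$.

For $\varepsilon'<\varepsilon$ it follows that $X^{\varepsilon'}\preceq X^{\varepsilon'}_{K^\varepsilon}\preceq X^\varepsilon$. Since $\Tr(X^\varepsilon\Sig)\ge f_*$, the matrices $X^\varepsilon$ decrease to a limit $X_*$ as $\varepsilon\downarrow0$. We obtain $X_*\preceq X_K$ for all $K\in\ca S$, and $X_*\preceq X_{K^\varepsilon}\preceq X^\varepsilon$. This proves (a).

By Proposition~\ref{prop:basic}(b), $\ca Q_{X_*}$ is a limit of nonnegative forms. Completing the square with $K_*=H_*^\dagger B^\top X_*A$ gives the identity in (b) with an extra term $x^\top Wx$, where $W\succeq0$. Put $u=-Kx$ in it and use~\eqref{eq:lyap} and (a). This gives $X_K-X_*\succeq W$ for all $K\in\ca S$, so $W=0$ by (a).
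\end{proof}

Let $\Pi$ be the orthogonal projector onto $\ker H_*$, and put
\[
A_*=A-BK_*,\qquad G=(H_*^{1/2})^\dagger,\qquad B_0=B\Pi,\qquad B_1=BG .
\]
Then $B=B_0+B_1H_*^{1/2}$. The inputs acting through $B_0$ are \emph{free}, in that they do not enter $\ca Q_{X_*}$. To each $K\in\ca S$ we attach
\[
E=K-K_*,\qquad C=H_*^{1/2}E,\qquad P=X_K-X_*\succeq0,\qquad F=A_*-B_0E .
\]
Thus $f(K)-f_*=\Tr(P\Sig)$ lies between $\lambda_1(\Sig)\|P\|$ and $\Tr(\Sig)\|P\|$.

\begin{proposition}\label{prop:shift}
For $K\in\ca S$:
\begin{enumerate}
\item $P=A_K^\top PA_K+C^\top C=A_*^\top PA_K+E^\top\N$.
\item $H=H_*+B^\top PB$, \ $C=G\N+B_1^\top PA_K$, \ $\Pi\N=-B_0^\top PA_K$, \ and $F=A_K+B_1C$.
\item If $x'=A_*x+Bv$ and $e=v+Ex$, then $v^\top H_*v+x'^\top Px'-x^\top Px=e^\top He-2e^\top\N x$.
\item $\rho(F)^2\le1+\|B_1\|^2\|P\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (c) is the difference of Propositions~\ref{prop:basic}(b) and~\ref{prop:star}(b), with $v=u+K_*x$. Setting $e=0$ in it gives the first equality in (a). The terms linear in $e$ give $\N=H_*E-B^\top PA_K$. The rest of (a) and (b) follows from this and $A_*=A_K+BE$.

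For (d), let $w^\hh F=\lambda w^\hh$ with $\|w\|=1$ and $|\lambda|>1$. The vectors $x_t=A_K^tw$ satisfy $w^\hh x_{t+1}=\lambda w^\hh x_t-w^\hh B_1Cx_t$. Hence $1=\sum_{t\ge0}\lambda^{-t-1}w^\hh B_1Cx_t$. As $\sum_t\|Cx_t\|^2=w^\hh Pw$, the Cauchy--Schwarz inequality gives $|\lambda|^2-1\le\|B_1\|^2\|P\|$.
\end{proof}

If $H_*=0$, then $f$ is constant by part (a). We exclude this trivial case from now on.

Let $\ca R$ be the reachable subspace of $(A_*,B_0)$. Every matrix $A_*-B_0L$ leaves $\ca R$ invariant and induces the same map on $\bb R^n/\ca R$. This map has spectral radius at most one, by part (d) and because $\|P\|$ can be made arbitrarily small. The gain $K_*$ is determined only up to adding $\Pi L$, which changes neither $\ca R$ nor the induced map. By pole assignment, \emph{we choose $K_*$ so that $A_*$ is nilpotent on $\ca R$}. Then $\rho(A_*)\le1$, and the Jordan structure of $A_*$ at its unimodular eigenvalues depends only on $(A,B,Q,R)$.

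\begin{definition}
Let $d=\dim\ca R$, and let
\[
\bb T_d=\emptyset\ \text{ if }d=0,\qquad \bb T_d=\{1,-1\}\ \text{ if }d=1,\qquad \bb T_d=\{z\in\bb C:|z|=1\}\ \text{ if }d\ge2 .
\]
The \emph{resonance index} $p$ is the largest size of a Jordan block of $A_*$ with eigenvalue in $\bb T_d$. If there is no such block, $p=0$. We write $\ca V\subseteq\bb R^n$ for the spectral subspace of $A_*$ belonging to its eigenvalues in $\bb T_d$.
\end{definition}
The set $\bb T_d$ consists of the points of the unit circle at which real feedback through the free inputs can place an eigenvalue.

\begin{remark}\label{rem:p}
If $H_*\succ0$, then $d=0$ and so $p=0$. If $f_*$ is attained at some $K\in\ca S$, then $C=0$ there, so $F=A_K$ is Schur. Hence $\rho(A_*)<1$, and again $p=0$. The hypothesis of~\cite{bm} implies both conditions at once~\cite[Prop.~III.3]{bm}.
\end{remark}

\section{Global Convergence and Exact Rates}\label{sec:conv}
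Gradient descent (GD) and natural gradient descent (NGD) are the updates
\begin{align}
\text{GD}:\quad K_{j+1}&=K_j-2\eta_j\N_jY_j,\label{eq:gd}\\
\text{NGD}:\quad K_{j+1}&=K_j-2\eta_j\N_j.\label{eq:ngd}
\end{align}
For NGD we take the stepsize of~\cite{bm}, namely $s_j:=2\eta_j=1/\|H_j\|$. It requires no knowledge of $X_*$ or $p$. Sublevel sets of $f$ can now be unbounded, so we measure the worst-case error of NGD by
\[
\ca E_j(r)=\sup_{K_0\in\ca S_r}\big(f(K_j)-f_*\big),\qquad \ca S_r=\{K\in\ca S:\ \|K\|\le r,\ f(K)-f_*\le r\}.
\]
Every stabilizing gain lies in $\ca S_r$ for large $r$.

\begin{theorem}[Natural Gradient Analysis]\label{thm:main}
Let Assumption~\ref{as} hold. For every $K_0\in\ca S$, the NGD iterates are stabilizing and $X_j$ decreases to $X_*$. Moreover, for every sufficiently large $r$ there are $c>0$ and $q\in(0,1)$ such that the following hold for all $j\ge1$.
\begin{enumerate}
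\item If $p=0$, then
\[
\ca E_j(r)\le c\,q^j .
\]
For each $K_0\in\ca S_r$, the gains converge to some $K_\infty$ with $H_*(K_\infty-K_*)=0$, and $\|K_j-K_\infty\|^2\le c\,q^j$.
\item If $p\ge1$, then
\[
c^{-1}j^{-1/(2p)}\le\ca E_j(r)\le c\,j^{-1/(2p)} .
\]
\end{enumerate}
\end{theorem}

The linear rate in~\cite{bm} rests on a gradient dominance constant proportional to $\|Y_{K_*}\|/\lambda_1(H)$. This constant is unavailable in the critical case, and it blows up along the iterates in the singular case. We use four lemmas instead. The first adapts the eigenvector argument for stability in~\cite{lancaster,bm}.

\begin{lemma}\label{lem:step}
Let $K\in\ca S$, $s=1/\|H\|$ and $K_+=K-s\N$, and mark the matrices attached to $K_+$ by the subscript $+$. Then $K_+\in\ca S$. With $M=\N^\top(2sI-s^2H)\N$ and $D=P-P_+$,
\begin{gather}
P=A_+^\top PA_++C_+^\top C_++M,\qquad D=A_+^\top DA_++M,\label{eq:step}\\
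s\N^\top\N\preceq M\preceq2s\N^\top\N,\qquad M\preceq D\preceq P.\label{eq:order}
\end{gather}
\end{lemma}
\begin{proof}
The two-sided bound on $M$ holds because $0\preceq sH\preceq I$. The first identity in~\eqref{eq:step} is Proposition~\ref{prop:shift}(c) with $e=s\N x$. Suppose that $A_+y=\lambda y$ with $|\lambda|\ge1$. That identity gives $y^\hh My\le(1-|\lambda|^2)y^\hh Py\le0$. So $\N y=0$ and $A_Ky=\lambda y$, which forces $y=0$. Thus $K_+\in\ca S$. Subtracting $P_+=A_+^\top P_+A_++C_+^\top C_+$ gives the second identity, whence $D\succeq M$. Finally, $D\preceq P$ since $P_+\succeq0$.
\end{proof}

In particular, $P_j$ is nonincreasing. For $K_0\in\ca S_r$ we therefore have $\underline s\le s_j\le\bar s$, where $\bar s=1/\|H_*\|$ and $\underline s>0$ depends only on $r$ and the problem. The next lemma is a linear-quadratic version of the mirror descent argument used for finite Markov decision processes in~\cite{agarwal,xiao}. It compares the iterates with an arbitrary open-loop trajectory.

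\begin{lemma}\label{lem:compare}
There is $c$, depending only on $r$ and the problem, such that for all $K_0\in\ca S_r$, all $j\ge1$ and all square summable solutions of $x_{t+1}=A_*x_t+Bv_t$,
\begin{align}
x_0^\top P_jx_0&\le\sum_{t\ge0}v_t^\top H_*v_t+\frac cj\sum_{t\ge0}\big(\|x_t\|^2+\|v_t\|^2\big),\label{eq:compare}\\
\|E_j\|^2&\le c\Big(1+\sum_{i<j}\|P_i\|\Big).\label{eq:growth}
\end{align}
\end{lemma}
\begin{proof}
Fix $x,v$, and let $x'=A_*x+Bv$ and $e_i=v+E_ix$. Then $e_{i+1}=e_i-s_i\N_ix$. Expand the square and use Proposition~\ref{prop:shift}(c), $H_i\succeq0$ and~\eqref{eq:order}:
\begin{equation}\label{eq:three}
\|e_{i+1}\|^2\le\|e_i\|^2+s_i\big(v^\top H_*v+x'^\top P_ix'-x^\top P_ix\big)+\bar s\,x^\top(P_i-P_{i+1})x .
\end{equation}
Sum this along the trajectory and over $i<j$. Since $P_i\succeq P_j$, we get
\[
\Big(\sum_{i<j}s_i\Big)\Big(x_0^\top P_jx_0-\sum_tv_t^\top H_*v_t\Big)\le\sum_t\big(\|v_t+E_0x_t\|^2+\bar s\,x_t^\top P_0x_t\big),
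\]
which gives~\eqref{eq:compare}. For~\eqref{eq:growth}, take $v=0$ in~\eqref{eq:three} and sum over $i<j$ only.
\end{proof}

Modes on the unit circle can be driven to zero with arbitrarily little input energy~\cite{priola}. The next lemma bounds the state energy that this takes.

\begin{lemma}\label{lem:notch}
Let $(\Phi,\Gamma)$ be stabilizable, and let $\ca W$ be a $\Phi$-invariant subspace with $\rho(\Phi|_{\ca W})\le1$. Suppose that the Jordan blocks of $\Phi|_{\ca W}$ at unimodular eigenvalues have size at most $\ell$, where $\ell\ge1$. Then there is $c$ such that for all $x_0\in\ca W$ and $\gamma\in(0,\frac12]$, some real solution of $x_{t+1}=\Phi x_t+\Gamma v_t$ satisfies
\[
\sum_t\|v_t\|^2\le c\gamma\|x_0\|^2,\qquad\sum_t\|x_t\|^2\le c\gamma^{1-2\ell}\|x_0\|^2 .
\]
\end{lemma}
\begin{proof}
If $\Phi|_{\ca W}$ is Schur, take $v=0$. Otherwise, use generating functions $x(z)=\sum_tx_tz^t$, for which the dynamics read $(I-z\Phi)x(z)-z\Gamma v(z)=x_0$. A fixed stabilizing feedback gives a rational solution $(\tilde x,\tilde v)$, bounded by $c\|x_0\|$ on $|z|\le1$. Let $\mu$ run over the distinct unimodular eigenvalues of $\Phi|_{\ca W}$, and define
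\begin{gather*}
\phi_\mu(z)=\frac{1-\mu z}{1-(1-\gamma)\mu z},\qquad\phi=\prod_\mu\phi_\mu^\ell,\\
x=\phi\,(I-z\Phi|_{\ca W})^{-1}x_0+(1-\phi)\tilde x,\qquad v=(1-\phi)\tilde v .
\end{gather*}
This is again a solution. It has real coefficients and no poles in $|z|\le1$.

On $|z|=1$, put $\omega_\mu=|1-\mu z|$ and $\omega=\min_\mu\omega_\mu$. Then
\[
|1-(1-\gamma)\mu z|^2=\gamma^2+(1-\gamma)\omega_\mu^2\ge(\gamma+\omega_\mu)^2/4 .
\]
So $|\phi_\mu|\le2\omega_\mu/(\gamma+\omega_\mu)\le2$ and $|1-\phi_\mu|\le2\gamma/(\gamma+\omega_\mu)$. Also $\|(I-z\Phi|_{\ca W})^{-1}\|\le c\,\omega^{-\ell}$. Hence
\[
\|v(z)\|\le\frac{c\gamma\|x_0\|}{\gamma+\omega},\qquad\|x(z)\|\le\frac{c\|x_0\|}{(\gamma+\omega)^{\ell}} .
\]
For each integer $k\ge1$, the integral of $(\gamma+\omega)^{-2k}$ over the circle is $O(\gamma^{1-2k})$. Parseval's identity now gives the claim.
\end{proof}

The last lemma is the main step. Unless a fixed share of the error lies in $\ca V$, one iteration shrinks a regularized determinant of $P$ by a definite factor. Its proof is in Appendix~\ref{app:det}.

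\begin{lemma}\label{lem:det}
There is $\theta\in(0,1)$, depending only on the problem, with the following property. Let $K\in\ca S$ and $a=1+\|E\|$, and suppose that
\[
0<\|P\|\le\theta,\qquad\|P\|_{\ca V}\le\theta\|P\|,\qquad0<\varepsilon\le(\|P\|/a)^{6n^2}.
\]
Then $\log\det(P+\varepsilon I)-\log\det(P_++\varepsilon I)\ge\theta/a^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stability and monotonicity follow from Lemma~\ref{lem:step}. All constants below are uniform over $K_0\in\ca S_r$.

Apply Lemma~\ref{lem:notch} to $(A_*,B)$ with $\gamma=\frac12j^{-1/(2\ell)}$, and insert the trajectory in~\eqref{eq:compare}. The choices $(\ca W,\ell)=(\bb R^n,n)$ and, if $p\ge1$, $(\ca W,\ell)=(\ca V,p)$ give
\begin{equation}\label{eq:apriori}
\|P_j\|\le c\,j^{-1/(2n)},\qquad\|P_j\|_{\ca V}\le c\,j^{-1/(2p)} .
\end{equation}
In particular, $X_j\to X_*$. If $p=0$, then $\ca V=\{0\}$ and $\|P_j\|_{\ca V}=0$. Put $b_j=1+\max_{i\le2j}\|E_i\|$. By~\eqref{eq:growth} and~\eqref{eq:apriori}, $b_j^2\le c\,j^{1-1/(2n)}$.

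Let $j$ be so large that~\eqref{eq:apriori} ensures $\|P_j\|\le\theta$. We claim that
\begin{equation}\label{eq:master}
\|P_{2j}\|\le\max\Big\{\frac{\|P_j\|_{\ca V}}{\theta},\ 2b_j\exp\Big(-\frac{\theta j}{6n^3b_j^2}\Big)\Big\}.
\end{equation}
Suppose that $\theta\|P_{2j}\|>\|P_j\|_{\ca V}$. By monotonicity, Lemma~\ref{lem:det} then applies to each $K_i$ with $j\le i<2j$, with the common value $\varepsilon=(\|P_{2j}\|/b_j)^{6n^2}$. Summing over these $i$ gives
\[
\theta j/b_j^2\le\log\det(P_j+\varepsilon I)-\log\det(P_{2j}+\varepsilon I)\le n\log(2/\varepsilon).
\]
Solving for $\|P_{2j}\|$ proves~\eqref{eq:master}.

The second term in~\eqref{eq:master} is at most $c\sqrt j\exp(-j^{1/(2n)}/c)$. If $p\ge1$, this and~\eqref{eq:apriori} give the upper bound in (b). Odd indices and the finitely many small ones are covered by monotonicity. The lower bound in (b) is proved in Appendix~\ref{app:lower}.

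If $p=0$, the same estimate gives $\sum_j\|P_j\|\le c$. Then $b_j\le c$ by~\eqref{eq:growth}, and a second use of~\eqref{eq:master} gives $\|P_j\|\le cq^j$ for some $q\in(0,1)$. By~\eqref{eq:order}, $\|K_{j+1}-K_j\|^2\le\bar s\|P_j\|$, so the gains converge at the stated rate. Finally, $E_j^\top H_*E_j\preceq P_j\to0$ gives $H_*(K_\infty-K_*)=0$.
\end{proof}

\begin{remark}
The proofs use only that $s_j\le1/\|H_j\|$ and that $s_j$ is bounded below by a fixed positive number, on which the constants then depend. So the theorem also holds for every constant stepsize that is small enough on $\ca S_r$.
\end{remark}

For GD, Assumption~\ref{as} is not enough, however the stepsizes are chosen.

\begin{theorem}[Gradient Analysis]\label{thm:gd}
There are a problem satisfying Assumption~\ref{as}, with $H_*\succ0$ and $\Sig=I$, and a nonempty open set $\ca U\subset\ca S$ with the following property. For each $K_0\in\ca U$ there is $c>0$ such that, for all stepsizes $\eta_j\ge0$, the iterates~\eqref{eq:gd} satisfy $f(K_j)-f_*\ge c$ for as long as they remain in $\ca S$.
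\end{theorem}
\begin{proof}
Take
\begin{equation}\label{eq:example}
A=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=\begin{pmatrix}-1/4&0\\0&1\end{pmatrix},\quad R=1,
\end{equation}
and write $K=(k-\frac12,\ l)$. Then $\ca S=\{0<k<2\}$. By~\eqref{eq:lyap}, the diagonal entries of $X_K$ are $(k-1)/(2-k)$ and $1+l^2/(2-k)$. Hence
\[
f(K)=\frac{1+l^2}{2-k},\qquad f_*=\frac12,\qquad H_*=\frac12 .
\]
On $\ca S$ we have $|\partial_lf|=2|l|/(2-k)\le(2-k)\,\partial_kf\le2\,\partial_kf$. So each GD step satisfies $|l_{j+1}-l_j|\le2(k_j-k_{j+1})$, and $|l_j-l_0|\le2k_0$ while the iterates are stabilizing. On $\ca U=\{K\in\ca S:|l|>2k\}$, this gives $f(K_j)-f_*\ge l_j^2/2\ge(|l_0|-2k_0)^2/2$.
\end{proof}

\section{Examples}\label{sec:ex}
For the problem~\eqref{eq:example}, NGD is the map $(k,l)\mapsto(k/2,0)$. It converges linearly to a gain on the boundary of $\ca S$, as Theorem~\ref{thm:main}(a) predicts.

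Now keep $A$ and $Q$, and add a second input by taking $B=I$ and $R=\operatorname{diag}(1,-1)$. For $X=\operatorname{diag}(-\frac12,1)$ one finds $\ca Q_X(x,u)=\frac12(u_1-\frac12x_1)^2\ge0$, where subscripts denote coordinates. Thus $X_K\succeq X$ on $\ca S$. The value matrices of the gains $\operatorname{diag}(k-\frac12,0)$ tend to $X$ as $k\downarrow0$, so $X_*=X$. Hence $H_*=\operatorname{diag}(\frac12,0)$, $A_*=\operatorname{diag}(1,0)$ and $d=p=1$. The new input leaves the optimal cost unchanged, but it slows the worst-case rate from linear to order $j^{-1/2}$.

Finally, every exponent occurs. Let $n\ge2$, and let $A$ be the direct sum of an upper triangular Jordan block of size $n-1$ at the eigenvalue $1$ and the scalar $0$. Let $B$ consist of the last two columns of $I$, and take $Q=0$ and $R=\operatorname{diag}(1,0)$. Here $X_*\succeq0$. Summing Proposition~\ref{prop:star}(b) along the trajectories of Lemma~\ref{lem:notch} shows that $X_*=0$. So $A_*=A$, $d=1$ and $p=n-1$. Since $p\le n-1$ for every problem, $j^{-1/(2n-2)}$ is the slowest worst-case rate in dimension $n$.

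\section{Concluding Remarks}\label{sec:end}
Natural gradient descent converges in cost for every indefinite LQR problem whose optimal cost is finite. Its worst-case rate is linear if and only if the resonance index $p$ is zero, and is of order $j^{-1/(2p)}$ otherwise. The constant $q$ comes from a compactness argument and is not explicit. In the lower bound, the slow initial gain depends on $j$, so it remains open whether a single trajectory can fail to converge linearly when $p\ge1$. We have not treated the quasi-Newton iteration of~\cite{bm}, except that it coincides with NGD when $m=1$.

\appendices
\section{Determinant Analysis}\label{app:det}
We prove Lemma~\ref{lem:det} by contradiction. The plan is as follows.
\begin{enumerate}
\item We restrict $P$ to its eigenvalues above a wide spectral gap. If the determinant barely decreases, the natural gradient is negligible on this part.
\item After rescaling, the closed loop on this part tends to an orthogonal matrix that is intertwined with $A_*$.
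\item A mode that carries a share of the error must then come from an eigenvalue of $F$ just outside the unit circle. Such eigenvalues exist only near $\bb T_d$, and there the share is zero by hypothesis.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Suppose that the lemma fails. Then there is a sequence of triples $(\theta,K,\varepsilon)$ with $\theta\to0$ that satisfy its hypotheses but not its conclusion. We suppress the sequence index and pass to subsequences freely. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence.

Put $\sigma=\|P\|\to0$ and $\kappa=(\sigma/a)^{3n}$, so that
\begin{equation}\label{eq:kappa}
a^3\kappa\le\sigma^3,\qquad a\kappa^{1/n}\le\sigma^3 .
\end{equation}
The step $s$ is bounded above and away from zero, and $\N$ is bounded by~\eqref{eq:order}. Hence $A_K$, $A_+$ and $F$ are $O(a)$.

Let $\sigma=\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $P$, and set $\sigma_{n+1}=0$. Let $k$ be the first index with $\sigma_{k+1}\le\kappa^2\sigma_k$; we may assume that $k$ is constant. Then $\sigma_k\ge\kappa^{2n-2}\sigma\ge\kappa^{2n}\ge\varepsilon$. Let the columns of $U$ be orthonormal eigenvectors for $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, and put
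\[
S=\Lambda^{1/2}U^\top,\qquad T=U\Lambda^{-1/2},\qquad J=I-UU^\top=I-TS .
\]
Then
\begin{equation}\label{eq:gap}
PT=S^\top,\qquad T^\top PT=I,\qquad P=S^\top S+JPJ,\qquad\|P^{1/2}J\|\,\|T\|\le\kappa .
\end{equation}
Write $\hat A=SA_KT$, $\hat A_+=SA_+T$, $\hat F=SFT$, $\hat C=CT$ and $\hat D=T^\top DT$. Both $\hat A$ and $\hat A_+$ have norm at most one, since $A_K^\top PA_K\preceq P$ and $A_+^\top PA_+\preceq P$.

\emph{Step (a).} Let $\Xi=(P+\varepsilon I)^{-1/2}D(P+\varepsilon I)^{-1/2}$, so that $0\preceq\Xi\prec I$. The decrease of the log-determinant equals $-\log\det(I-\Xi)\ge\|\Xi\|$. Hence $D\preceq\theta a^{-2}(P+\varepsilon I)$. As $\varepsilon\le\sigma_k$, we get $\|\hat D\|\le2\theta a^{-2}$.

Split $A_+T=T\hat A_++JA_+T$. By~\eqref{eq:gap} and $D\preceq P$, both $P^{1/2}JA_+T$ and $D^{1/2}JA_+T$ are $O(a\kappa)$, while $\|D^{1/2}T\hat A_+\|\le1$. Multiplying the identities~\eqref{eq:step} by $T^\top$ and $T$ therefore gives
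\begin{align*}
I-\hat A_+^\top\hat A_+&=T^\top(C_+^\top C_++M)T+O(a\kappa),\\
T^\top MT&=\hat D-\hat A_+^\top\hat D\hat A_++O(a\kappa).
\end{align*}
Let $\nu=\|\N T\|_F^2$. We have $C_+=C-sH_*^{1/2}\N$, $C=G\N+B_1^\top PA_K$ and $\|PA_KT\|\le\sqrt\sigma$. So the first line gives $\Tr(I-\hat A_+^\top\hat A_+)=O(\nu+\sigma)$. Since $I-\hat A_+\hat A_+^\top$ is positive semidefinite and has the same trace, the second line gives
\[
s\nu\le\Tr\big(\hat D(I-\hat A_+\hat A_+^\top)\big)+O(a\kappa)=O\big(\theta a^{-2}(\nu+\sigma)\big)+O(a\kappa).
\]
As $\theta\to0$, the term in $\nu$ on the right can be absorbed on the left. Thus $a^2\nu=O(\theta\sigma+a^3\kappa)$, that is,
\begin{equation}\label{eq:small}
a\|\N T\|=o(\sqrt\sigma).
\end{equation}

\emph{Step (b).} By~\eqref{eq:gap}, $PA_KT=S^\top\hat A+O(a\kappa)$. Using~\eqref{eq:kappa} and~\eqref{eq:small}, parts (a) and (b) of Proposition~\ref{prop:shift} become
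\begin{equation}\label{eq:four}
\begin{aligned}
\hat A^\top\hat A&=I-\hat C^\top\hat C+o(\sigma),&\qquad S^\top&=A_*^\top S^\top\hat A+o(\sqrt\sigma),\\
\hat C&=B_1^\top S^\top\hat A+o(\sqrt\sigma),&B_0^\top S^\top\hat A&=o(\sqrt\sigma).
\end{aligned}
\end{equation}
Along a subsequence, $S/\sqrt\sigma\to S_\infty$ with $\|S_\infty\|=1$, and $\hat A\to\Omega$. By~\eqref{eq:four}, $\hat C/\sqrt\sigma\to C_\infty:=B_1^\top S_\infty^\top\Omega$, the matrix $\Omega$ is orthogonal, and
\begin{equation}\label{eq:limit}
S_\infty A_*=\Omega S_\infty,\qquad S_\infty B_0=0 .
\end{equation}
For $x\in\ca V$ we have $\|Sx\|^2\le x^\top Px\le\theta\sigma\|x\|^2$, so $S_\infty$ vanishes on $\ca V$. Since $\hat F=\hat A+SB_1\hat C$, we also obtain $\hat F\to\Omega$ and
\begin{equation}\label{eq:expand}
\hat F^\top\hat F=\hat A^\top\hat A+2\hat C^\top\hat C+o(\sigma)=I+\sigma C_\infty^\top C_\infty+o(\sigma).
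\end{equation}

\emph{Step (c).} We first compare the spectra of $\hat F$ and $F$. By Proposition~\ref{prop:shift}(a), both $\|SA_KJ\|$ and $\|CJ\|$ are at most $\|P^{1/2}J\|$. Since $\|\Lambda^{-1/2}\|=\|T\|\ge1$, it follows that
\[
U^\top FJ=\Lambda^{-1/2}SA_KJ+U^\top B_1CJ=O(\kappa).
\]
Let $\lambda$ be an eigenvalue of $\hat F$, and hence of the similar matrix $U^\top FU$. If $y$ is a unit left eigenvector of the latter, then $(Uy)^\hh(F-\lambda I)=y^\hh U^\top FJ$. So $F-\lambda I$ has one singular value $O(\kappa)$, and the others are $O(a)$. Thus $|\det(F-\lambda I)|=O(\kappa a^{n-1})$. It follows that $\lambda$ is within $O(a\kappa^{1/n})=o(\sigma)$ of an eigenvalue of $F$.

The eigenvalues of $F$ of modulus greater than one belong to the real $d\times d$ matrix $F|_{\ca R}$. There are none if $d=0$, and they are real if $d=1$. Now let $\mu\notin\bb T_d$ be an eigenvalue of $\Omega$. It is unimodular, so either $d=0$, or $d=1$ and $\mu$ is not real. In both cases, the eigenvalues of $\hat F$ that tend to $\mu$ have modulus at most $1+o(\sigma)$.

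Let the columns of $Z$ be an orthonormal basis of the complex spectral subspace of $\hat F$ for these eigenvalues. Their number is the multiplicity of $\mu$. Along a subsequence $Z\to Z_\infty$, and since $\Omega$ is diagonalizable, the columns of $Z_\infty$ span $\ker(\Omega-\mu I)$. By~\eqref{eq:expand} and $\hat FZ=Z(Z^\hh\hat FZ)$,
\[
1+o(\sigma)\ge|\det(Z^\hh\hat FZ)|^2=\det(Z^\hh\hat F^\top\hat FZ)=1+\sigma\|C_\infty Z_\infty\|_F^2+o(\sigma).
\]
So $C_\infty Z_\infty=0$, which means that $Z_\infty^\hh S_\infty B_1=0$. With~\eqref{eq:limit} and $Z_\infty^\hh\Omega=\mu Z_\infty^\hh$, this gives
\[
Z_\infty^\hh S_\infty B=0,\qquad Z_\infty^\hh S_\infty A_*=\mu Z_\infty^\hh S_\infty .
\]
The Hautus test for $(A_*,B)$ now yields $Z_\infty^\hh S_\infty=0$.

Finally, let $x$ be a generalized eigenvector of $A_*$ for any eigenvalue $\mu$. By~\eqref{eq:limit} and the diagonalizability of $\Omega$, we have $S_\infty x\in\ker(\Omega-\mu I)$. If $\mu\in\bb T_d$, then $S_\infty x=0$ because $S_\infty$ vanishes on $\ca V$. If $\mu\notin\bb T_d$, the kernel is either trivial or, as just shown, orthogonal to the range of $S_\infty$. So again $S_\infty x=0$. These vectors span $\bb C^n$, which contradicts $\|S_\infty\|=1$.
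\end{proof}

\section{Lower Bound Analysis}\label{app:lower}
We prove the lower bound in Theorem~\ref{thm:main}(b). Let $\mu\in\bb T_d$ be an eigenvalue of $A_*$ with a Jordan block of size $p\ge1$. Put $\lambda=(1+\delta)\mu$, where $\delta>0$ is small. The plan is as follows.
\begin{enumerate}
\item We use the free inputs to place an eigenvalue of $F$ at $\lambda$, in such a way that these inputs act on the new mode with strength only $O(\delta^p)$.
\item We stabilize the system through the other inputs, at a cost $O(\delta)$ that is concentrated on this mode.
\item NGD then needs order $\delta^{-2p}$ steps to move the eigenvalue halfway to the unit circle. Until then, Proposition~\ref{prop:shift}(d) keeps the error of order $\delta$.
\end{enumerate}
Constants in this section depend only on the problem.

\begin{proof}[Proof of the lower bound]
\emph{Step (a).} In an orthonormal basis adapted to $\ca R\oplus\ca R^\perp$,
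\[
A_*=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad B_0=\begin{pmatrix}B_{01}\\0\end{pmatrix},
\]
where $(A_{11},B_{01})$ is controllable and $\rho(A_{22})\le1$. Choose a real $L_1(\delta)$, continuous in $\delta\in[0,1]$, such that $A_{11}-B_{01}L_1$ has the following characteristic polynomial:\footnote{Heymann's lemma reduces pole assignment to a single input, where the gain is an affine function of the coefficients of the polynomial~\cite[Ch.~2]{wonham}. A nonreal $\mu\in\bb T_d$ requires $d\ge2$.}
\[
z^{d-1}(z-\lambda)\ \text{ if $\mu$ is real},\qquad z^{d-2}(z-\lambda)(z-\bar\lambda)\ \text{ otherwise}.
\]
The eigenvalue $\lambda$ is simple, so it has a unit left eigenvector $y(\delta)$ that is continuous near $\delta=0$. We take $y$ real if $\mu$ is real. By controllability, $y(0)^\hh B_{01}\ne0$.

The resolvent of $A_{22}$ has a pole of order $p$ at $\mu$, so $\delta^p(\lambda I-A_{22})^{-1}\to\Theta\ne0$ as $\delta\to0$. Fix a real $L_2$ with
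\[
y(0)^\hh(A_{12}-B_{01}L_2)\Theta\ne0 .
\]
If $L_2=0$ does not work, a suitable matrix with one nonzero entry does. Put $L=\Pi\,(L_1\ \ L_2)$ and $\Phi=A_*-B_0L$. The row vector
\[
\big(\,y^\hh,\ \ y^\hh(A_{12}-B_{01}L_2)(\lambda I-A_{22})^{-1}\big)
\]
is a left eigenvector of $\Phi$ for $\lambda$, and its norm is of exact order $\delta^{-p}$. Let $w^\hh$ be its normalization. As $\delta\to0$, $w^\hh$ tends to a left eigenvector of $A_*$ for $\mu$ that annihilates $B_0$. By the Hautus test, this limit does not annihilate $B_1$. So for small $\delta$,
\begin{equation}\label{eq:w}
w^\hh\Phi=\lambda w^\hh,\qquad\|w\|=1,\qquad\|w^\hh B_0\|\le c\delta^p,\qquad\|w^\hh B_1\|\ge1/c .
\end{equation}

The pair $(\Phi,B_1)$ is stabilizable. Indeed, the only eigenvalues of $\Phi$ outside the closed unit disk are $\lambda$ and $\bar\lambda$. They are simple and pass the Hautus test by~\eqref{eq:w}. A left eigenvector of $\Phi$ for a unimodular eigenvalue has zero first block. It therefore annihilates $B_0$ and is a left eigenvector of $A_*$, so it cannot annihilate $B_1$.

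\emph{Step (b).} Consider the auxiliary problem $x_{t+1}=\Phi x_t+B_1v_t$ with stage cost $\|v_t\|^2$. Let $P^\flat\succeq0$ be its optimal value matrix, given by Proposition~\ref{prop:star}. Summing part (b) of that proposition along any trajectory gives
\begin{equation}\label{eq:diss}
x_0^\top P^\flat x_0\le\sum_{t<\tau}\|v_t\|^2+x_\tau^\top P^\flat x_\tau\qquad(\tau\ge0).
\end{equation}
The subspace $\ca W=\{x\in\bb R^n:w^\hh x=0\}$ is $\Phi$-invariant, and $\rho(\Phi|_{\ca W})\le1$ because $\lambda$ and $\bar\lambda$ are simple. For fixed $\delta$, insert the trajectories of Lemma~\ref{lem:notch} in~\eqref{eq:diss}, and let $\tau\to\infty$ and then $\gamma\to0$. This shows that $P^\flat$ vanishes on $\ca W$.

Now let $x_0$ be arbitrary, and put $\tau=2\lceil1/\delta\rceil$ and $\beta^\top=w^\hh B_1$. We have $x_\tau\in\ca W$ exactly when
\begin{equation}\label{eq:steer}
\sum_{t<\tau}\lambda^{-t-1}\beta^\top v_t=-w^\hh x_0 .
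\end{equation}
The left side is a real-linear map of the input. Its target is $\bb R$ if $\mu$ is real, and $\bb C\cong\bb R^2$ otherwise. Its adjoint sends $\zeta$ to the sequence $\operatorname{Re}(\bar\zeta\lambda^{-t-1}\beta)$, $t<\tau$. Note that $|\lambda|^{-\tau}\ge e^{-4}$, and that for nonreal $\mu$,
\[
\|\operatorname{Re}\xi\|^2+\|\operatorname{Re}(\bar\mu\xi)\|^2\ge\|\xi\|^2/c\qquad(\xi\in\bb C^m).
\]
Grouping consecutive terms in pairs and using~\eqref{eq:w}, we see that in both cases this sequence has squared norm at least $\tau|\zeta|^2/c$. So~\eqref{eq:steer} has a real solution of energy at most $c|w^\hh x_0|^2/\tau$. By~\eqref{eq:diss},
\[
x^\top P^\flat x\le c\delta|w^\hh x|^2\qquad(x\in\bb R^n).
\]

For $\varepsilon\in(0,1]$, Proposition~\ref{prop:star}(a) provides a stabilizing gain $K'$ for the auxiliary problem whose value matrix satisfies $P'\preceq P^\flat+\varepsilon I$. Start NGD at
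\[
K_0=K_*+L+GK' .
\]
Then $A_{K_0}=\Phi-B_1K'$ is Schur, $F_0=\Phi$, and $C_0=(I-\Pi)K'$. Hence $P_0\preceq P'$, and
\begin{equation}\label{eq:P0}
x^\top P_0x\le c\delta|w^\hh x|^2+\varepsilon\|x\|^2\qquad(x\in\bb R^n).
\end{equation}
Since $L$ is bounded and $K'^\top K'\preceq P'$, we have $K_0\in\ca S_{r_0}$ for some $r_0$ independent of $\delta$ and $\varepsilon$.

\emph{Step (c).} By Proposition~\ref{prop:shift}(b),
\[
F_{i+1}-F_i=s_iB_0\N_i=-s_iB_0B_0^\top P_iA_{K_i}.
\]
Since $A_{K_i}^\top P_iA_{K_i}\preceq P_i\preceq P_0$, we have $\|B_0^\top P_iA_{K_i}x\|\le\|P_0^{1/2}B_0\|\,\|P_0^{1/2}x\|$. Therefore
\[
|w^\hh(F_j-\Phi)x|\le\bar s\,j\,\|w^\hh B_0\|\,\|P_0^{1/2}B_0\|\,\|P_0^{1/2}x\| .
\]
Fix $j\ge1$ and $\delta$. The matrices $F_j$ are bounded uniformly in $\varepsilon$, so $F_j\to\tilde F$ along some sequence $\varepsilon\to0$. By~\eqref{eq:w} and~\eqref{eq:P0}, there is a constant $c_1$ with
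\[
|w^\hh(\tilde F-\Phi)x|\le c_1j\delta^{2p+1}|w^\hh x|\qquad(x\in\bb R^n).
\]
Choose $\delta=\delta_0j^{-1/(2p)}$, where $\delta_0\in(0,1]$ is so small that~\eqref{eq:w} holds for all $\delta\le\delta_0$ and $c_1\delta_0^{2p}\le\frac12$. Then
\[
|w^\hh\tilde Fx|\ge(1+\delta/2)\,|w^\hh x|\qquad(x\in\bb R^n).
\]
Iterating this inequality gives $\rho(\tilde F)\ge1+\delta/2$. By continuity of the spectral radius and Proposition~\ref{prop:shift}(d), $\liminf\|P_j\|\ge\delta/\|B_1\|^2$ along the chosen sequence. Hence, for all $r\ge r_0$ and $j\ge1$,
\[
\ca E_j(r)\ge\frac{\lambda_1(\Sig)\,\delta_0}{\|B_1\|^2}\;j^{-1/(2p)} .\qedhere
\]
\end{proof}

\end{document}
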